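\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}

\title{Exact consensus of multi-agent systems under unknown directed topology based on noisy one-bit periodic broadcasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order agents with a common sampling clock of period $h$ are considered under a fixed directed topology with a spanning tree. In each period an agent broadcasts one bit over noisy memoryless links with bounded delays and no feedback. Each agent knows its own state and the weights, channel laws and delay bounds of its incoming links. Local computation and memory are unrestricted. We show that all states can be driven exponentially fast to exactly the limit of the ideal algorithm with real-valued messages. If a lower bound $\gamma$ on all capacities and an upper bound $\tau$ on all delays are known, each agent has root mean square error at most $\varepsilon$ after time $O(T(h/\gamma+\tau)\ln(M/\varepsilon))$. Here $T$ is the mixing time of the ideal algorithm and $M=2+\max_i|x_i(0)|$, and the agents know neither. The constant is absolute, and the factor $h/\gamma+\tau$ is optimal in the worst case. If no common link bounds are known, then $1/\gamma$ can be replaced by a constant multiple of a nonincreasing function $f(\gamma)$ if and only if the positive series $\sum_s2^s/f(2^{-s})$ converges.
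\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================
Consensus is a basic task in cooperative control, and two questions about it have received much attention: how little the agents need to communicate, and how little they need to know about the network. Event-triggered control addresses the first question \cite{DFJ,NGC}. In \cite{MC}, events were checked only at periodic instants, with a period restricted by the Laplacian spectrum. In \cite{LJZ}, Liu, Ji and Zhang removed this restriction by normalizing each gain by the sampling period and the in-degree. Their algorithm has only local parameters, tolerates a delay shorter than the period, and converges to an explicit weighted average under every fixed topology with a spanning tree. However, each event must deliver a real number without error. We ask whether the same limit can be reached, still without knowledge of the topology, when an event is only a pulse which may be missed or falsely detected.

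For noiseless digital links, zooming quantizers were applied to consensus in \cite{CBZ}. In \cite{LFXZ}, one bit per step was shown to give exponential convergence, with parameters chosen from the Laplacian spectrum and a bound on the initial states. In \cite{MSL}, the order of the unquantized rate was retained with a word length which grows as that rate deteriorates. The algorithm in \cite{PP} uses a fixed word length on unbalanced digraphs and needs the network diameter.

For noisy links, decreasing gains give errors which decay polynomially in time \cite{RW}. The closest work to ours is that of Carli, Como, Frasca and Garin \cite{CCFG}. Their algorithms for erasure networks need no knowledge of the topology, and the number of transmissions is polylogarithmic in the precision. In \cite{SH}, tree codes gave exact exponential averaging over undirected erasure networks, with real-valued packets and a code whose error exponent must exceed a multiple of the logarithm of the largest degree. The same logarithm appears in the general simulation theorem of Rajagopalan and Schulman \cite{RS}. For general protocols, an overhead independent of the network is impossible \cite{BEGH}.

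We show that for consensus such an overhead is possible. Throughout, the topology is fixed and has a spanning tree, the sampling clock is common, each agent knows its own incoming links, and local computation is unrestricted. Overhead is measured against the standard bound $Th\ln(M/\varepsilon)$ on the convergence time of the ideal algorithm. The contributions are as follows.
\begin{itemize}
\item First, given a lower bound $\gamma$ on the capacities and an upper bound $\tau$ on the delays, one algorithm reaches the exact consensus value of \cite{LJZ} with overhead $O(1/\gamma+\tau/h)$ over arbitrary binary-input memoryless links without feedback (Theorem \ref{th.1}). The constant does not depend on the size, the degrees or the weights of the network. No algorithm has a smaller worst-case order (Theorem \ref{th.3}).
\item Second, the bounds $\gamma$ and $\tau$ are themselves global information, and we determine the price of not knowing them. For nonincreasing $f$, one algorithm can have overhead $O(f(\gamma)+\tau/h)$ for all $\gamma$ and $\tau$ if and only if $\sum_s2^s/f(2^{-s})<\infty$ (Theorems \ref{th.2} and \ref{th.3}). For example, $\gamma^{-1}\ln^{1.01}(2/\gamma)$ is attainable and $\gamma^{-1}\ln(2/\gamma)$ is not.
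\end{itemize}

Several tools are borrowed. They are zooming \cite{BL,CBZ}, tree codes and anytime reliability \cite{Sch,SM,SH}, the repair of past errors through running sums \cite{HVD}, and the layering and entropy arguments of priority encoding \cite{PET}. Our Lyapunov function is a network version of the functional of Nair and Evans \cite{NE}, which penalizes a quantizer range that is too small. The main new step is a one-step estimate for this function (Lemma \ref{lm.3}). It needs only a weighted average of the decoding errors to be small, and so it does not depend on the degrees. Systems with known link bounds are treated first, and the bounds are then removed.

\textsl{Notations:} $\mathcal{I}_n=\{1,\ldots,n\}$, and $\one$ is the vector of ones. Inequalities and absolute values of vectors and matrices are entrywise, as are squares, quotients and positive parts $(\cdot)_+$ of vectors. For $u>0$, $\lceil u\rceil_4$ is the least integer power of $4$ which is at least $u$. The letter $C$ denotes a positive absolute constant which may change from line to line.

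%======================================================================
\section{Preliminaries}
%======================================================================
This section introduces the graph, the communication model and the basic algorithm.

\subsection{Graph and communication model}
Let $G$ be a digraph with nodes $v_1,\ldots,v_n$ and weights $a_{ij}\geq0$, $a_{ii}=0$. If $a_{ij}>0$, then $v_j$ is a \emph{neighbor} of $v_i$, and $v_i$ listens to $v_j$ over the \emph{link} $(i,j)$. Let $d_i=\sum_ja_{ij}$. We always assume that $G$ contains a \emph{spanning tree}, that is, information from some node can reach all the others. The agents obey
\begin{equation}\label{sys}
\dot x_i(t)=u_i(t),\quad i\in\mathcal{I}_n,
\end{equation}
with inputs which are constant on each \emph{slot} $[lh,(l+1)h)$, $l=0,1,\ldots$

The \emph{ideal algorithm} is that of \cite{LJZ} with every sample delivered exactly and at once:
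\[
u_i(t)=-\frac{\delta_i}{hd_i}\sum_{j=1}^na_{ij}[x_i(lh)-x_j(lh)],\quad 0<\delta_i\leq\tfrac12,
\]
and $u_i=0$ if $d_i=0$. It gives $x((l+1)h)=Qx(lh)$, where $Q=[q_{ij}]$ is stochastic and $Q\geq I/2$. It is known that $Q^l\to\Pi=\one\mu^T$, where $\mu$ is a probability vector with $\mu^TQ=\mu^T$ \cite{RB}. Put
\[
c=\mu^Tx(0),\qquad M=2+\max_i|x_i(0)|.
\]
The number $c$ is the consensus value in \cite{LJZ}. It is the average when $Q$ is doubly stochastic.

For a vector $w\geq0$ let $\langle w\rangle=\max_iw_i$. Put $\|v\|=\langle v^2\rangle^{1/2}$, use the induced norm for matrices, and put $\rms{v}=\langle\E v^2\rangle^{1/2}$ for random vectors. The \emph{mixing time} is
\[
T=\min\{l\geq1:\|Q^l-\Pi\|\leq\tfrac12\}.
\]

\begin{rem}\label{rm.1}
The upper bounds below use only that $\langle\cdot\rangle$ is monotone and sublinear, that $\langle\one\rangle=1$ and $\langle Qw\rangle\leq\langle w\rangle$, and that $\rms{\cdot}$ is a norm with $\rms{Kv}\leq\|K\|\rms{v}$ for deterministic matrices $K$. If $G$ is strongly connected, the choice $\langle w\rangle=\mu^Tw$ also has these properties, so Theorems \ref{th.1} and \ref{th.2} hold for it too. For symmetric weights, the corresponding $T$ is of the order of the inverse spectral gap of $Q$.
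\end{rem}

Fix $\beta=10^{-6}$ and put $H=\beta(I-Q)$, $P=I-H$ and $\rho=e^{-\beta/(4T)}$. Note that $|H|\leq\beta Q$ and $P\leq2Q$. The next lemma is a standard smoothing estimate for lazy Markov chains.

\begin{lem}\label{lm.1}
For $k\geq0$ and $j=1,2,3$, we have $\|P^k-\Pi\|\leq4\rho^{2k}$ and $\|H^jP^k\|\leq C(k+1)^{-j/2}\rho^k$.
\end{lem}
\begin{proof}
We have $\|Q\|\leq1$ and $\|Q^l-\Pi\|\leq2\cdot2^{-\lfloor l/T\rfloor}\leq4\cdot2^{-l/T}$. Also $P^k=\sum_lp_lQ^l$, where $(p_l)$ is the binomial law with parameters $k$ and $\beta$. Since $1-2^{-1/T}\geq1/(2T)$,
\[
\|P^k-\Pi\|\leq4\big(1-\beta(1-2^{-1/T})\big)^k\leq4\rho^{2k}.
\]
The binomial law is unimodal, so $\|HP^k\|\leq\sum_l|p_l-p_{l-1}|=2\max_lp_l\leq C(k+1)^{-1/2}$. Finally, $H\Pi=0$ gives $H^jP^k=(HP^m)^j(P^{k-jm}-\Pi)$ with $m=\lfloor k/6\rfloor$, and $k-jm\geq k/2$.
\end{proof}

Communication is modeled as follows. In slot $l$ each agent either triggers an event or stays silent, and so broadcasts one bit. Each link $(i,j)$ has two probability densities $\pi_{ij}^0,\pi_{ij}^1$ on an output space. If $v_j$ sends $b$, then the output of the link has density $\pi_{ij}^b$, conditionally on the outputs of all links in all earlier slots. Outputs of different links in the same slot may be dependent. The Shannon capacity of the link, in bits, is $\gamma_{ij}>0$.

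The output reaches $v_i$, labeled by its link and slot, at time $(l+1)h+\tau_{ij}(l)$, where $\tau_{ij}(l)\in[0,\tau_{ij}]$ is any deterministic sequence. The \emph{local data} of $v_i$ are $h$, its own state, and the quantities $q_{ij},\pi_{ij}^0,\pi_{ij}^1,\tau_{ij}$ of its incoming links. An algorithm computes the bits and the input of each agent from its local data and the outputs it has received.

\begin{defn}
An algorithm has \emph{overhead} $F$ on a network if, for every $x(0)\in\mathbb{R}^n$ and $\varepsilon\in(0,1]$,
\[
\rms{x(t)-c\one}\leq\varepsilon\quad\text{for all } t\geq FTh\ln(M/\varepsilon).
\]
\end{defn}

The ideal algorithm has overhead $C$. Any finite overhead gives exponential convergence to $c\one$ in mean square, and hence almost surely by the Borel--Cantelli lemma.

\subsection{The basic algorithm}
Let $\Lambda=4^\lambda\geq2/\beta$, where the integer $\lambda$ is an absolute constant to be fixed in Lemma \ref{lm.4}. Until it is fixed, $C$ does not depend on $\Lambda$. Put $\eta=\Lambda^{-13}$.

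Time is divided into rounds $k=1,2,\ldots$ In round $k$, agent $v_i$ sends a \emph{message} consisting of integers $\alpha_i(k),\alpha_i'(k)\in[-\lambda,\lambda]$ and $\omega_i(k)\in[-\Lambda,\Lambda]$. The entry $\alpha_i'$ is zero until Section 4. Messages are written as words in $\mathbb{F}_2^\nu$ for a fixed $\nu$, and unused words are read as $(0,0,0)$. Starting from $S_i(0)=1$ and $\hat x_i(0)=\hat x_i(-1)=0$, any message sequence defines a squared range $S_i$ and an announced state $\hat x_i$ by
\begin{equation}\label{msg}
S_i(k)=4^{\alpha_i(k)}S_i(k-1),\quad
\zeta_i(k)=\frac{\omega_i(k)}{\Lambda}\sqrt{S_i(k)},\quad
\hat x_i(k)=2\hat x_i(k-1)-\hat x_i(k-2)+\zeta_i(k).
\end{equation}
Thus $\Lambda^{-1}\leq S_i(k)/S_i(k-1)\leq\Lambda$ and $\zeta_i(k)^2\leq S_i(k)$, also for wrongly decoded sequences.

If the words of an agent are $m(1),m(2),\ldots$, then in $B$ slots of round $k$ it broadcasts the bits of $\sum_{s\leq k}\mathsf{G}_{k-s}m(s)$, where $\mathsf{G}_s\in\mathbb{F}_2^{B\times\nu}$. The round is long enough for all outputs to arrive. At its end, $v_i$ decodes all $k$ words of each neighbor $v_j$ afresh, by maximizing the product of the output densities. Let $r_{ij}(k)=0$ if all these words are correct, and $r_{ij}(k)=r$ if the first wrong word is that of round $k-r+1$. Let $\mathcal{F}_k$ be generated by the outputs of all slots before round $k+1$. The following lemma is the usual random tree code bound \cite{SM,SH}, in a form which allows messages to depend on past noise.

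\begin{lem}\label{lm.2}
Let $B_0$ be the least power of $2$ with $B_0\geq8\ln(2^{\nu+1}/\eta)$. For every $B\geq B_0$ there are matrices $\mathsf{G}_s$ such that every link with $\gamma_{ij}\geq B_0/B$ satisfies
\[
\Prob(r_{ij}(k)=r\mid\mathcal{F}_{k-r})\leq\eta^r,\quad1\leq r\leq k.
\]
\end{lem}
\begin{proof}
Let $\theta_{ij}=\int(\pi_{ij}^0\pi_{ij}^1)^{1/2}$. For a uniform input, let $u$ be the posterior probability of the bit $1$, so that $\theta_{ij}=\E\,2\sqrt{u(1-u)}$. The binary entropy of $u$ is at least $4u(1-u)$, so the mutual information is at most $1-\theta_{ij}^2$. By concavity it is at least $\gamma_{ij}/2$. Hence $\theta_{ij}\leq1-\gamma_{ij}/4\leq\theta:=1-B_0/(4B)$.

For $\mathsf{d}\in(\mathbb{F}_2^\nu)^r$ with nonzero first word, let $\mathrm{wt}(\mathsf{d})$ be the number of ones in its $r$ code blocks. If the $\mathsf{G}_s$ are independent and uniform, so are these blocks. Then $\sum_{\mathsf{d}}\theta^{\mathrm{wt}(\mathsf{d})}$ has mean at most $[2^\nu((1+\theta)/2)^B]^r\leq(\eta/2)^r$. Multiplying by $\eta^{-r}$ and summing over $r\geq1$, we find one choice of the matrices with $\sum_{\mathsf{d}}\theta^{\mathrm{wt}(\mathsf{d})}\leq\eta^r$ for all $r$.

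Suppose that the decoded and true sequences first differ in round $k-r+1$, with difference $\mathsf{d}$. Their codewords differ in $\mathrm{wt}(\mathsf{d})$ slots, which by linearity depend only on $\mathsf{d}$. Over these slots the product of $(\pi_{ij}^{1-b}/\pi_{ij}^b)^{1/2}$, evaluated at the outputs with $b$ the bit sent, is at least $1$. Each factor has conditional mean $\theta_{ij}$ given the earlier slots. Markov's inequality and a sum over $\mathsf{d}$ complete the proof.
\end{proof}

The true messages define a reference state $z$ and an error $e=z-\hat x$ by $z(-1)=z(0)=x(0)$ and
\begin{equation}\label{ref}
z(k+1)=z(k)-H\hat x(k)=Pz(k)+He(k),\quad k\geq0.
\end{equation}
This is the closed loop of \cite{LJZ} with all gains multiplied by $\beta$. For $k\geq0$ put
\begin{gather}
g(k)=z(k+1)-2z(k)+z(k-1),\qquad X(k)=6[g(k)^2+e(k)^2+e(k-1)^2],\label{gX}\\
v(k)=g(k)+2e(k)-e(k-1),\qquad U(k)=X(k)+\beta QS(k).\notag
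\end{gather}
Then $v(k)^2\leq X(k)$, and (\ref{msg}) and (\ref{ref}) give
\begin{equation}\label{rec}
e(k+1)=v(k)-\zeta(k+1),\qquad g(k+1)=g(k)-H\zeta(k+1).
\end{equation}
The $i$th entries of $z(k+1)$, $X(k)$, $v(k)$ and $U(k)$ depend only on $x_i(0)$ and the first $k$ messages of agent $i$ and its neighbors. At the end of round $k$, or at time $0$ if $k=0$, the agent evaluates them from its own messages and its current decoded sequences. A tilde marks the results. It chooses its next message by
\begin{equation}\label{rule}
S_i(k+1)=\min\{\Lambda S_i(k),\lceil\tilde U_i(k)\rceil_4\},\qquad
\omega_i(k+1)=\mathrm{trunc}\big(\Lambda\tilde v_i(k)/\sqrt{S_i(k+1)}\big),
\end{equation}
where $\mathrm{trunc}$ rounds toward zero and clips to $[-\Lambda,\Lambda]$. This is admissible because $\tilde U_i\geq\beta S_i/2\geq S_i/\Lambda$. Its \emph{estimate} is $y_i(k)=\tilde z_i(k+1)$. With $o_i(l)$ the latest estimate at time $lh$, the control input is
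\begin{equation}\label{ctrl}
u_i(t)=[o_i(l)-x_i(lh)]/h,\quad t\in[lh,(l+1)h).
\end{equation}

%======================================================================
\section{Systems with known link bounds}
%======================================================================
In this section, numbers $\gamma\in(0,1]$ and $\tau\geq0$ with $\gamma_{ij}\geq\gamma$ and $\tau_{ij}\leq\tau$ for all links are given. We take $B=\lceil B_0/\gamma\rceil$ and rounds of $\ell=B+\lceil\tau/h\rceil$ slots, of which the first $B$ are used.

\subsection{One-step estimates}
Let $R=\sum_{m\geq0}\beta^mQ^m$, and define
\[
Z=R(X+S),\qquad W=RU=Z-S=X+\beta QZ,\qquad\Phi=Z^2/S.
\]
Then $X\leq U\leq W\leq Z\leq\Phi$ and $S\leq\Phi$. The entry $Z_i$ measures the activity at and upstream of agent $i$. The entry $\Phi_i$ is large if this activity is large or if the range of the agent is too small for it. Put $\varphi(k)=\E\Phi(k)$ and
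\begin{equation}\label{J}
J(k)=\frac1\Lambda\sum_{r=0}^k20^{-r}Q\varphi(k-r).
\end{equation}

\begin{lem}\label{lm.3}
We have $\Phi(0)\leq576M^4\one$ and, for $k\geq0$, $\Phi(k+1)\leq\Lambda^4\Phi(k)$. Moreover,
\begin{gather}
\varphi(k+1)\leq\tfrac18Q\varphi(k)+10^5\,\E X(k)+40J(k),\label{A}\\
\E e(k+1)^2\leq70J(k),\label{B}\\
\E[y(k)-z(k+1)]^2\leq J(k).\label{Cy}
\end{gather}
\end{lem}
\begin{proof}
Quantities without an argument are taken at $k$.

\emph{Step 1: bounds for arbitrary messages.} Since $X(0)=12x(0)^2$, we have $Z(0)\leq24M^2\one$, which gives the bound on $\Phi(0)$. By $|H|\leq\beta Q$ and Jensen's inequality, $(H\zeta(k+1))^2\leq\beta^2QS(k+1)$. So (\ref{rec}) gives
\[
X(k+1)+S(k+1)\leq14X+(13I+\beta Q)S(k+1).
\]
Since $\beta RQ\leq R$, it follows that
\begin{equation}\label{Z}
Z(k+1)\leq14RX+14RS(k+1).
\end{equation}
Hence $Z(k+1)\leq14\Lambda Z$ and $\Phi(k+1)\leq196\Lambda^3\Phi\leq\Lambda^4\Phi$.

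\emph{Step 2: the effect of decoding errors.} Define $\Omega=\sum_{r=1}^k\Omega^r$ by
\[
\Omega_i^r=\Lambda^r\sum_{j:\,a_{ij}>0}q_{ij}S_j(k-r)\,1\{r_{ij}(k)=r\}.
\]
Lemma \ref{lm.2} gives
\begin{equation}\label{Om}
\E[\Omega^r\mid\mathcal{F}_{k-r}]\leq(\Lambda\eta)^rQS(k-r),\qquad\text{and so}\quad2\,\E\Omega\leq J.
\end{equation}
Fix $i$. Let $\varpi_j=(\Lambda^rS_j(k-r))^{1/2}$ if $r_{ij}(k)=r\geq1$, and let $\varpi_j=0$ otherwise. The true and decoded values of $S_j(k)$ differ by at most $\varpi_j^2$. Those of $\zeta_j(s)$ differ by at most $2\cdot2^{s-k}\varpi_j$ for all $s\leq k$. Taking partial sums at most doubles such a bound, and three summations lead from $\zeta_j$ to $z_i$. So each of $z_i(k-1)$, $z_i(k)$, $z_i(k+1)$ is evaluated with error at most $16\beta\sum_jq_{ij}\varpi_j\leq16\beta\sqrt{\Omega_i}$. As $\beta=10^{-6}$, this yields
\begin{equation}\label{perc}
(y_i-z_i(k+1))^2=(\tilde v_i(k)-v_i(k))^2\leq\Omega_i,\qquad\big(\tilde X_i^{1/2}-X_i^{1/2}\big)^2\leq\Omega_i.
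\end{equation}
This proves (\ref{Cy}). Together with (\ref{rule}), it also gives
\begin{equation}\label{SU}
\tilde U\leq2U+3\Omega,\qquad U\leq2\tilde U+3\Omega,\qquad S(k+1)\leq8U+12\Omega.
\end{equation}

\emph{Step 3: the regular event.} Let $\mathcal{R}$ be the event that $\Omega_i\leq U_i/6$ and $(R\Omega)_i\leq(RU)_i/6$. On $\mathcal{R}$, (\ref{Z}) and (\ref{SU}) give $U_i/4\leq\tilde U_i\leq5U_i/2$ and $Z_i(k+1)\leq154W_i$. By the Cauchy--Schwarz inequality,
\[
\frac{W_i^2}{U_i}=\frac{[X_i+\beta(QZ)_i]^2}{X_i+\beta(QS)_i}\leq X_i+\beta(Q\Phi)_i.
\]
Since $W_i^2/S_i\leq\Phi_i\leq2(Q\Phi)_i$ and $\Lambda\geq2\cdot10^6$, we obtain on $\mathcal{R}$
\begin{equation}\label{good1}
\Phi_i(k+1)\leq25000\,W_i^2\Big(\frac1{\Lambda S_i}+\frac4{U_i}\Big)\leq\frac18(Q\Phi)_i+10^5X_i.
\end{equation}
If $\tilde v_i^2\leq S_i(k+1)$, then $(\tilde v_i-\zeta_i(k+1))^2\leq S_i(k+1)/\Lambda^2\leq\Phi_i/\Lambda$. Otherwise $\tilde v_i^2\leq\tilde U_i$ and (\ref{rule}) force $S_i(k+1)=\Lambda S_i$. In that case, on $\mathcal{R}$,
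\[
(\tilde v_i-\zeta_i(k+1))^2\leq\tilde v_i^2\leq\tilde U_i^2/(\Lambda S_i)\leq7\Phi_i/\Lambda.
\]
By (\ref{rec}) and (\ref{perc}), on $\mathcal{R}$ we therefore have
\begin{equation}\label{good2}
e_i(k+1)^2\leq2\Omega_i+14\Phi_i/\Lambda.
\end{equation}

\emph{Step 4: the complement.} Let $\sigma^T$ be the $i$th row of $I$ or of $R$. For each $r$ we have $U\geq\beta\Lambda^{-r}QS(k-r)$. Hence $\sigma^T\Omega>\sigma^TU/6$ implies that, for some $1\leq r\leq k$,
\[
\sigma^T\Omega^r>\tfrac16\beta(2\Lambda)^{-r}\sigma^TQS(k-r).
\]
The right side is positive and $\mathcal{F}_{k-r}$-measurable. By (\ref{Om}) and Markov's inequality, $\mathcal{R}^c$ is covered by events $\mathcal{B}_1,\ldots,\mathcal{B}_k$ with
\[
\Prob(\mathcal{B}_r\mid\mathcal{F}_{k-r})\leq(12/\beta)(2\Lambda^2\eta)^r\leq\Lambda^{-9r}.
\]
By Step 1, $\Phi_i(k+1)\leq\Lambda^{8r}\Phi_i(k-r)$, and $\Phi_i(k-r)$ is $\mathcal{F}_{k-r}$-measurable. Thus
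\[
\E[\Phi_i(k+1)1_{\mathcal{R}^c}]\leq\sum_{r=1}^k\Lambda^{-r}\varphi_i(k-r)\leq40J_i.
\]
With (\ref{good1}) this proves (\ref{A}). Since $e_i(k+1)^2\leq\Phi_i(k+1)$, it also gives, with (\ref{good2}) and (\ref{Om}), $\E e_i(k+1)^2\leq(1+28+40)J_i$. This proves (\ref{B}).
\end{proof}

\subsection{Convergence under a topology with a spanning tree}
We now close the loop. The next lemma is stated for general sequences because it is used again in Section 4.

\begin{lem}\label{lm.4}
If the absolute constant $\Lambda$ is large enough, the following holds. Let $e(k)$ be any square integrable random vectors with $e(-1)=e(0)=x(0)$. Define $z$ by $z(-1)=z(0)=x(0)$ and $z(k+1)=Pz(k)+He(k)$, and define $g,X$ by (\ref{gX}). Let $\varphi(k)\geq0$ be any vectors with $\varphi(0)\leq576M^4\one$, and define $J$ by (\ref{J}). Suppose that (\ref{B}) holds, and that (\ref{A}) holds with $2\cdot10^5$ in place of $10^5$. Then
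\[
\langle J(k)\rangle+\rms{z(k+1)-c\one}^2\leq CM^4\rho^{2k},\quad k\geq0.
\]
\end{lem}
\begin{proof}
Put $K_s=HP^{s-1}$ for $s\geq1$, $K_s=0$ for $s\leq0$, and $D_s=K_{s+1}-2K_s+K_{s-1}$. Then $g(0)=0$ and, for $k\geq1$,
\begin{equation}\label{conv}
z(k)=P^kx(0)+\sum_{s=0}^{k-1}K_{k-s}e(s),\qquad g(k)=H^2P^{k-1}x(0)+\sum_{s=0}^kD_{k-s}e(s).
\end{equation}
For $s\geq2$ we have $D_s=H^3P^{s-2}$. So Lemma \ref{lm.1} gives $\|D_s\|\leq C(s+1)^{-3/2}\rho^s$ for all $s\geq0$. Since $\sum_{s\geq1}s^{-3/2}<3$,
\begin{equation}\label{series}
\sum_{s=0}^k\frac1{(k-s+1)^{1/2}(s+1)}\leq3,\qquad\sum_{s=0}^k\frac1{(k-s+1)^{3/2}(s+1)}\leq\frac6{k+2}.
\end{equation}
The first bound is H\"older's inequality with exponents $3$ and $3/2$. The second follows on multiplying by $k+2=(k-s+1)+(s+1)$.

Let $\psi(k)=\rho^k/(k+1)$, so that $\psi(k)^2\leq5\psi(k+1)^2$. We prove by induction that $\langle\varphi(k)\rangle\leq C_1M^4\psi(k)^2$, with $C_1\geq576$ chosen below. Assume this up to $k$. Then $\langle J(s)\rangle\leq\frac43\Lambda^{-1}C_1M^4\psi(s)^2$ for $s\leq k$. By (\ref{B}) and $e(0)=x(0)$,
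\begin{equation}\label{ebound}
\rms{e(s)}^2\leq(1+500C_1/\Lambda)M^4\psi(s)^2,\quad0\leq s\leq k+1.
\end{equation}
Lemma \ref{lm.1} gives $\|H^2P^{k-1}\|\leq C\psi(k)$ for $k\geq1$. So (\ref{conv}) and the second sum in (\ref{series}) show that $\rms{g(k)}^2$, and hence $\langle\E X(k)\rangle$, is at most $C(1+C_1/\Lambda)M^4\psi(k)^2$. Now (\ref{A}) gives
\[
\langle\varphi(k+1)\rangle\leq\big[\tfrac58C_1+C_2(1+C_1/\Lambda)\big]M^4\psi(k+1)^2,
\]
where $C_2$ is an absolute constant independent of $C_1$ and $\Lambda$. The induction closes if $C_1=\max\{576,4C_2\}$ and $\Lambda\geq8C_2$. We fix such a $\Lambda$.

The bound on $J$ follows. By (\ref{conv}), (\ref{ebound}), Lemma \ref{lm.1} and the first sum in (\ref{series}), we also get $\rms{z(k+1)-c\one}\leq CM^2\rho^k$.
\end{proof}

\begin{thm}\label{th.1}
Suppose that the digraph contains a spanning tree, and that all links have capacity at least $\gamma$ and delay bound at most $\tau$. For every $h>0$, system (\ref{sys}) under (\ref{rule}) and (\ref{ctrl}), with rounds chosen from $\gamma$ and $\tau$ as above, satisfies
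\[
\rms{x(t)-c\one}\leq CM^2\exp\Big(-\frac t{CT(h/\gamma+\tau)}\Big),\quad t\geq0.
\]
In particular, the algorithm has overhead $C(1/\gamma+\tau/h)$, and $x(t)\to c\one$ almost surely.
\end{thm}
\begin{proof}
Lemmas \ref{lm.3} and \ref{lm.4} give $\rms{y(k)-c\one}\leq CM^2\rho^k$. We have $o(l)=y(\lfloor l/\ell\rfloor)$ and $o(0)=x(0)$. By (\ref{ctrl}), $x(t)=x(0)$ in slot $0$, and $x(t)$ is a convex combination of $o(l-1)$ and $o(l)$ in slot $l\geq1$. Since $\ell h\leq C(h/\gamma+\tau)$, the estimate follows. It implies the bound on the overhead because $M\geq2$ and $\varepsilon\leq1$.
\end{proof}

\begin{rem}
The messages encode second differences of $\hat x$. This puts $H^3$ into the kernel $D_s$ and makes its bound summable uniformly in $T$. With first differences, Lemma \ref{lm.1} would lead to the harmonic series.
\end{rem}

\begin{rem}
Theorem \ref{th.1} covers binary symmetric, erasure and binary-input Gaussian links. It also covers a topology which switches at random among subgraphs of $G$, independently and with the same law in each slot, if receivers detect absent links and each link is present with probability at least $\gamma$. The subgraphs may be disconnected and unbalanced, and the limit is still the value $c$ of $G$.
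\end{rem}

%======================================================================
\section{Systems without known link bounds}
%======================================================================
Without feedback, a sender need not be able to learn how good its outgoing links are. We therefore run copies of the basic algorithm, called \emph{layers}, at different speeds. Each agent must then decide which layer to trust, although the link which spoils a fast layer may lie far upstream.

\subsection{A layer with inadequate links}
Consider one layer with a given $B\geq B_0$ and a given round length. An agent is \emph{idle} if one of its incoming links has $\gamma_{ij}<B_0/B$, or has a delay bound which does not guarantee arrival before the end of the round. Otherwise it is \emph{active}. This is decided from local data. Let $b\in\{0,1\}^n$ be the indicator of the idle agents. An active agent follows (\ref{rule}). An idle agent decodes nothing, sends $(\alpha_i,\alpha_i',\omega_i)=(-\lambda,0,0)$ in every round, and keeps $y_i(k)=x_i(0)$. The vectors $z,e,X,\Phi$ are defined as before, with the full matrix $Q$.

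The entries $\alpha_i'$ carry an alarm level $Y_i(k)=4^{\alpha_i'(k)}Y_i(k-1)$, with $Y_i(0)=1$. Idle agents thus keep $Y_i=1$. An active agent uses the decoded levels $\tilde Y_j$, with $\tilde Y_i=Y_i$, and sets
\begin{equation}\label{alarm}
Y_i(k+1)=\min\Big\{\Lambda Y_i(k),\Big\lceil\beta\sum_jq_{ij}\tilde Y_j(k)\Big\rceil_4\Big\}.
\end{equation}
Agent $v_i$ \emph{accepts} the layer after round $k$ if $Y_i(k)\leq2^{-k}$. Let $\chi_i(k)$ be the indicator of this event, and let $w=Rb$.

\begin{lem}\label{lm.5}
If no agent is idle, then $\Prob(\chi_i(k)=0)\leq2^{-k}$. In general, $w_i^2\,\Prob(\chi_i(k)=1)\leq4\cdot2^{-k}$.
\end{lem}
\begin{proof}
Let $v_i$ be active. If $r_{ij}(k)=r$, then $\tilde Y_j(k)^{\pm1}\leq\Lambda^rY_j(k-r)^{\pm1}$. Also, $Y_j(k-r)^{\pm1}\leq\Lambda^rY_j(k)^{\pm1}$ always holds. So Lemma \ref{lm.2} gives
\[
\E\tilde Y_j(k)^{\pm1}\leq\sum_{r\geq0}(\Lambda^2\eta)^r\,\E Y_j(k)^{\pm1}\leq2\,\E Y_j(k)^{\pm1}.
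\]
If $b=0$, then (\ref{alarm}) gives $\E Y(k+1)\leq8\beta Q\,\E Y(k)$. Hence $\E Y_i(k)\leq4^{-k}$, and Markov's inequality proves the first claim.

For the second claim it suffices to show that $\E[w_i^2/Y_i(k)]\leq4$. This holds for $k=0$ and for idle agents, since $w\leq2\one$. For an active agent, $w_i=\beta(Qw)_i$. So (\ref{alarm}) and the Cauchy--Schwarz inequality give
\[
\frac{w_i^2}{Y_i(k+1)}\leq\frac{w_i^2}{\Lambda Y_i(k)}+\beta\sum_jq_{ij}\frac{w_j^2}{\tilde Y_j(k)}.
\]
By induction, the right side has mean at most $4/\Lambda+8\beta\leq4$.
\end{proof}

The next lemma shows that an earlier estimate of an accepted layer is accurate, whichever agents are idle.

\begin{lem}\label{lm.6}
We always have $(y_i(k)-c)^2\leq CM^2\Lambda^k$. Moreover, there is an absolute integer $N\geq\log_2(2\Lambda)$ such that, for $k\geq1$ and $r=\lfloor k/N\rfloor$, the vector with entries $\E[\chi_i(k)(y_i(r)-c)^2]$ satisfies $\langle\cdot\rangle\leq CM^4\rho^{2r}$.
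\end{lem}
\begin{proof}
All true and decoded $\zeta_j(s)$ with $s\leq k$ are bounded by $2^{s-k}\Lambda^{k/2}$. Three summations give $|y_i(k)-x_i(0)|\leq8\beta\Lambda^{k/2}$, which proves the first claim.

Set $\Omega_j^r=0$ for each idle agent $v_j$. Step 1 of Lemma \ref{lm.3} and (\ref{Om}) remain valid. So does the last inequality in (\ref{SU}), because an idle agent has $S_j(k+1)=S_j(k)/\Lambda\leq U_j(k)$. Nothing else about other agents was used in that proof. Hence (\ref{A})--(\ref{Cy}) hold in the entries of all active agents.

We subtract the influence of the idle agents. For an absolute constant $\Gamma\geq2\Lambda^4$, let
\[
p(k)=576M^4\Gamma^kQ^kb,\qquad\varphi'(k)=(\varphi(k)-p(k))_+.
\]
Since $Q\geq I/2$, we have $p(k)\leq2p(k+1)/\Gamma$. Also $\E e_j(k)^2\leq\varphi_j(k)\leq p_j(k)$ for idle $v_j$. For $k\geq1$, obtain $e'(k)$ by multiplying each entry of $e(k)$ by a deterministic number in $[0,1]$, chosen so that $\E e'(k)^2=(\E e(k)^2-p(k))_+$. Then $\E(e(k)-e'(k))^2\leq p(k)$. For $k\leq0$ let $e'(k)=e(k)$. Define $z',g',X',J'$ from $e'$ and $\varphi'$ as in Lemma \ref{lm.4}.

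From $|H|\leq Q$, $P\leq2Q$ and $I\leq2Q$, both $|K_{s+1}|$ and $|D_s|$ are at most $4\cdot2^sQ^{s+1}$. Moreover, $Q^{s+1}p(k-s)=\Gamma^{-s-1}p(k+1)$. So (\ref{conv}) and the inequalities of Minkowski and Jensen give
\[
\E(z(k+1)-z'(k+1))^2\leq64p(k+1)/\Gamma,\qquad\E(g(k)-g'(k))^2\leq64p(k+1)/\Gamma.
\]
It follows, with $C$ independent of $\Gamma$, that
\begin{gather*}
\E X(k)\leq2\,\E X'(k)+Cp(k+1)/\Gamma,\\
Q\varphi(k)\leq Q\varphi'(k)+p(k+1)/\Gamma,\qquad J(k)\leq J'(k)+p(k+1)/\Gamma.
\end{gather*}
Insert these bounds into (\ref{A}) and (\ref{B}), and fix $\Gamma$ so large that the added terms total at most $p(k+1)$ in each. Then the primed sequences satisfy the hypotheses of Lemma \ref{lm.4} in the active entries. They do so in the idle entries too, where the left sides vanish. By Lemma \ref{lm.4} and (\ref{Cy}), every active agent satisfies
\begin{equation}\label{split}
\E(y_i(r)-c)^2\leq V_i(r)+Cp_i(r+1),\qquad\langle V(r)\rangle\leq CM^4\rho^{2r},
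\end{equation}
where $V(r)=3J'(r)+3\,\E(z'(r+1)-c\one)^2$.

Choose $N$ with $2^{N/4}\geq2\Gamma/\beta$. Idle agents have $\chi_i(k)=0$, so let $v_i$ be active. If $w_i\leq2^{-k/4}$, then $Q^{r+1}b\leq\beta^{-r-1}w$ gives $p_i(r+1)\leq CM^42^{-r}$, and we use (\ref{split}). If $w_i>2^{-k/4}$, then $\Prob(\chi_i(k)=1)\leq4\cdot2^{-k/2}$ by Lemma \ref{lm.5}, and we use the first claim. In both cases
\[
\E[\chi_i(k)(y_i(r)-c)^2]\leq V_i(r)+CM^42^{-r}.
\]
Since $1/2\leq\rho^2$, the proof is complete.
\end{proof}

\subsection{An algorithm using only local data}
\begin{thm}\label{th.2}
Let $f:(0,1]\to(0,\infty)$ be nonincreasing, and suppose that
\begin{equation}\label{kraft}
\Sigma_f=\sum_{s=0}^\infty\frac{2^s}{f(2^{-s})}<\infty.
\end{equation}
There is one algorithm, using only local data, with the following property for all $h>0$, $\gamma\in(0,1]$ and $\tau\geq0$. On every network which contains a spanning tree and whose links have capacity at least $\gamma$ and delay bound at most $\tau$, it has overhead $C(\Sigma_ff(\gamma)+\tau/h)$.
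\end{thm}
\begin{proof}
Let $m_s$ be the least integer with $2^{m_s}\geq8B_0\Sigma_ff(2^{-s})$. The sequence $m_s$ is positive and nondecreasing, and it tends to infinity. For $m\geq m_0$ put $s(m)=\max\{s:m_s\leq m\}$ and $B_m=2^{s(m)+1}B_0$. Then
\[
\sum_{m\geq m_0}\frac{B_m}{2^{m-1}}\leq8B_0\sum_{s\geq0}2^{s-m_s}\leq1.
\]
The terms on the left are powers of $2$. By Kraft's inequality there is a binary prefix code with lengths $\log_2(2^{m-1}/B_m)$. Reading its words as least significant digits, we obtain disjoint residue classes of slots, the $m$th having modulus $2^{m-1}/B_m$.

Layer $m$ has rounds of $2^m$ slots, and it uses the $B_m$ slots of its class in the first half of each round. An agent is idle in it if an incoming link has $\gamma_{ij}<B_0/B_m$ or $\tau_{ij}>2^{m-1}h$. At time $lh$, layer $m$ has completed $k_m=\lfloor l/2^m\rfloor$ rounds. Put $r_m=\lfloor k_m/N\rfloor$. Agent $v_i$ selects the least $m$ for which it accepts layer $m$ after round $k_m$. Such an $m$ exists because layers with $k_m=0$ are accepted. The agent applies (\ref{ctrl}) with $o_i(l)$ equal to the estimate $y_i(r_m)$ of that layer.

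Now let $2^{-s-1}<\gamma\leq2^{-s}$, and let $m^*$ be the least $m\geq m_s$ with $2^{m-1}h\geq\tau$. No agent is idle in layer $m^*$, and $2^{m^*}\leq C(\Sigma_ff(\gamma)+\tau/h)$. Write $r=r_{m^*}$ and suppose that $r\geq T$.

For $m\leq m^*$ we have $r_m\geq(m^*-m+1)r$, and Lemma \ref{lm.6} applies. By Lemma \ref{lm.5}, an agent selects some $m>m^*$ with probability at most $2^{-Nr}$. Its squared error is then at most $CM^2\Lambda^r$. Therefore
\[
\rms{o(l)-c\one}^2\leq CM^4\sum_{j\geq1}\rho^{2jr}+CM^2\Lambda^r2^{-Nr}\leq CM^4\rho^{2r},
\]
where we used $\rho^{2r}\leq e^{-\beta/2}$. Since $r=\lfloor l/(N2^{m^*})\rfloor$, the error is at most $\varepsilon$ for $l\geq C2^{m^*}T\ln(M/\varepsilon)$. The conclusion for $x(t)$ follows as in Theorem \ref{th.1}.
\end{proof}

\subsection{Necessity of the conditions}
Let $\mathcal{N}(\gamma,\tau)$ be the network of two agents in which $v_2$ listens to $v_1$, with $\delta_2=1/2$, over an erasure link of capacity $\gamma$ and constant delay $\tau$. Here $c=x_1(0)$ and $T=2$.

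\begin{thm}\label{th.3}
(i) An algorithm with overhead $F$ on $\mathcal{N}(\gamma,\tau)$ has $F\geq\max\{1/(2\gamma),\tau/(5h)\}$, even if it is designed for this network.\\
(ii) Let $f$ be nonincreasing. If one algorithm using only local data has overhead $f(\gamma)$ on $\mathcal{N}(\gamma,0)$ for every $\gamma\in(0,1]$, then $\Sigma_f\leq4$.
\end{thm}
\begin{proof}
Take $x_2(0)=0$. Before time $\tau$, the state $x_2$ is the same for $x_1(0)=0$ and $x_1(0)=1$. Taking $\varepsilon=1/4$ gives $2Fh\ln12\geq\tau$, so $F\geq\tau/(5h)$.

The remaining claims follow from the argument for priority encoding \cite{PET}. Suppose that one algorithm has overheads $F_0\leq\cdots\leq F_m$ at capacities $\gamma_0\geq\cdots\geq\gamma_m$. Let $x_1(0)$ be uniform on $[0,1]$. Agent $v_1$ has no incoming link, so its bits $\xi_0,\ldots,\xi_{l-1}$ do not depend on the capacity. Let $\Theta_s$ consist of the first $n_s=\lfloor l/(2F_s)\rfloor$ binary digits of $x_1(0)$. Let $\Theta_{m+1}$ be empty, with $n_{m+1}=0$ and $\gamma_{m+1}=\gamma_m$.

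At capacity $\gamma_s$ and for large $l$, the root mean square error of $x_2(lh)$ is at most $3e^{-n_s}=o(2^{-n_s})$. So the first $l$ outputs determine $\Theta_s$ with probability tending to one as $l\to\infty$. By Fano's inequality, they carry at least $n_s-n_{s+1}-o(l)$ bits of information about $\Theta_s$ given $\Theta_{s+1}$.

Let $\mathcal{A}$ be the set of unerased slots at capacity $\gamma$, and let $\mathsf{H}$ denote entropy in bits. By the chain rule,
\[
\mathsf{h}(\gamma,\Theta):=\frac1\gamma\mathsf{H}(\xi_{\mathcal{A}}\mid\Theta,\mathcal{A})=\sum_{j=0}^{l-1}\mathsf{H}(\xi_j\mid\Theta,\mathcal{A},\xi_{\mathcal{A}\cap[0,j)}).
\]
This lies in $[0,l]$. It is nonincreasing in $\gamma$ because conditioning reduces entropy. The information above equals $\gamma_s[\mathsf{h}(\gamma_s,\Theta_{s+1})-\mathsf{h}(\gamma_s,\Theta_s)]$. Hence
\[
\sum_{s=0}^m\frac{n_s-n_{s+1}}{\gamma_s}\leq\sum_{s=0}^m[\mathsf{h}(\gamma_{s+1},\Theta_{s+1})-\mathsf{h}(\gamma_s,\Theta_s)]+o(l)\leq l+o(l).
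\]
For $m=0$ this gives $F\geq1/(2\gamma)$. For $\gamma_s=2^{-s}$ and $F_s=f(2^{-s})$, the left side is at least $\frac12\sum_{s\leq m}2^sn_s$. Dividing by $l$, and letting $l\to\infty$ and then $m\to\infty$, we obtain $\Sigma_f\leq4$.
\end{proof}

\begin{rem}
By Theorems \ref{th.2} and \ref{th.3}, an algorithm using only local data with overhead $O(f(\gamma)+\tau/h)$ exists exactly when (\ref{kraft}) holds. In terms of worst-case overhead, not knowing the topology or the largest delay costs only a constant factor. Not knowing the smallest capacity costs an unbounded factor.
\end{rem}

\begin{rem}
These are results on communication time. The constants are very large and have not been optimized. The codes are obtained by an existence argument, and the memory and decoding effort grow with time. No attempt is made to keep the agents silent in most slots.
\end{rem}

%======================================================================
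\section{Examples}
%======================================================================
Two analytic examples illustrate the roles of the degree and the mixing time. In both, all weights equal $1$ and $\delta_i=1/2$.

\begin{exmp}
Let $G$ be complete with $n\geq2$. Then $c$ is the average and $Q^l-\Pi=\theta^l(I-\Pi)$ with $\theta=(n-2)/(2n-2)$, so $T\leq2$. Let each link flip each bit with probability $0.49$ and have no delay. By Theorem \ref{th.1}, each agent has root mean square error at most $\varepsilon$ after $C\ln(M/\varepsilon)$ slots, for every $n$. The overhead of the general simulation in \cite{RS} is of order $\ln n$ on this network.
\end{exmp}

\begin{exmp}
Let $v_{i+1}$ listen to $v_i$ for $i<n$, over independent erasure links of capacity $\gamma$ and constant delay $\tau$. Then $\|Q^l-\Pi\|$ is twice the probability of fewer than $n-1$ heads in $l$ fair coin tosses, so $T\leq8n$ by Chebyshev's inequality. For initial states in $[0,1]$, Theorem \ref{th.1} gives error at most $1/3$ in time $Cn(h/\gamma+\tau)$.

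No algorithm is faster in order, even with full knowledge of the network. Indeed, $x_1(0)$ can influence $v_n$ only after $n-1$ successive waits for an unerased slot, each followed by the delay $\tau$. By Markov's inequality for the number of successes, these waits total more than $(n-1)/(2\gamma)$ slots with probability at least $1/2$. So, before time $(n-1)(h/(2\gamma)+\tau)$, the mean square error of $v_n$ is at least $1/8$ for one of the values $x_1(0)\in\{0,1\}$.
\end{exmp}

%======================================================================
\section{Conclusion}
%======================================================================
We have shown that first-order agents with a common clock can reach the exact consensus value under any fixed topology with a spanning tree, using one noisy bit per period and no feedback. With known link bounds, the overhead has the optimal worst-case order $1/\gamma+\tau/h$, uniformly over all networks. When each agent knows only its own incoming links, the attainable dependence on $\gamma$ is characterized by the series (\ref{kraft}). Independent clocks, adversarially switching topologies and efficient decoding are not covered and remain to be studied.

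\end{document}
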